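# Exact Inference in Bayesian Networks Is Fixed-Parameter Tractable in Tree Rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multiplicative factorization speeds up inference in a Bayesian Network (BN) by introducing hidden variables and signed potentials. Such factorizations are usually designed by hand, one causal model at a time. We show that a single algorithm attains the tractability of all those that yield a junction tree with bounded clusters. The *tree rank* $r$ of a distribution is the least number of states per hidden variable in a tree-structured signed factorization of it. For a BN whose rational conditional probabilities are given as tables or as sums of products, we compute an exact tree factorization with at most $2^{r^3}$ states per hidden variable. The algorithm is randomized, never errs, and is given neither $r$ nor a tree. Its expected time is $2^{O(r^3)}$ times a fixed polynomial in the input length, whatever the treewidth. The proof rests on a new structural theorem: if the cross-covariance between a set of variables and its complement has rank at most $h$ under all soft evidence, then their joint probability matrix has rank at most $2^{(h^3+5h)/3}$. We extend the algorithm to variable elimination and to NIN-AND tree models. For the latter, the parameter must take the gate structure into account unless NP = RP.

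## 1 Introduction

The cost of Junction Tree (JT) inference in a BN is governed by the number of configurations of its largest cluster (Lauritzen and Spiegelhalter 1988). Structure inside a Conditional Probability Table (CPT) can lower this cost. Multiplicative Factorization (MF) rewrites a CPT with hidden variables and with potentials that may be negative (Takikawa and D'Ambrosio 1999; Savicky and Vomlel 2007). Xiang and Jin (2016) construct an MF for multi-valued NIN-AND Tree (NAT) models, and report much smaller JTs on sparse BNs with large families.

Each such construction serves one class of CPTs and treats one family at a time. This leaves a general question. Suppose that *some* choice of hidden variables and signed potentials, possibly involving the whole network, gives a JT with small clusters. Can inference be efficient when that choice is unknown?

We answer yes, in the sense of fixed-parameter tractability. The parameter is the *tree rank* $r$ of the joint distribution. It is at most the largest cluster size of any such JT, and it can be constant when the treewidth is unbounded. For a BN of input length $N$ whose rational CPTs are tables or sums of products, we perform exact inference in expected time

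$$2^{O(r^3)}N^{O(1)}.$$

The exponent of $N$ does not depend on $r$.

The closest earlier work is by Van den Nest et al. (2007), who study the logarithm of tree rank for quantum states under the name Schmidt-rank width. For graph states, they identify it with the rank-width of a graph, so a good tree can be found by the method of Oum and Seymour (2006). Our main technical result supplies a counterpart of that graph for every distribution: its covariance matrix under random soft evidence. Thus pairwise interactions locate a factorization, much as they identify a NAT (Xiang and Truong 2014).

When the tree or variable order is given, simulation and learning are well studied (Beimel et al. 2000; Shi, Duan, and Vidal 2006; Caro, McHugh, and Strelchuk 2026), as is conversion between given trees (Zhang et al. 2024). For an unknown order, Bhargava et al. (2024) prove that optimization is NP-hard and give algorithms for generic instances. Cohen (2026) studies how many copies of a quantum state are needed to learn its tree. We know of no earlier worst-case algorithm that finds a tree of bounded rank in time whose exponent is independent of $r$.

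Sec. 2 gives definitions, and Sec. 3 describes the obstacles. Sec. 4 compares tree rank with JTs. The covariance theorem is stated in Sec. 5 and proved in Sec. 6. Sec. 7 turns it into an algorithm. Sec. 8 compiles BNs, and Sec. 9 treats NAT-modeled BNs.

## 2 Background

Each variable $v$ in a finite set $V$ has a finite domain $D_v$. A *potential* $\phi$ is a real function of the configurations $\alpha$ of $V$. It may take negative values. All numbers given to an algorithm are rational, and time counts bit operations.

A *flat MF* with $m$ terms is a sum of products

$$\phi(\alpha)=\sum_{d=1}^{m}\prod_{v\in V}f_v(d,\alpha_v).$$

A table is a flat MF with one term per entry. A noisy-MAX with $\eta+1$ effect values has a flat MF with $O(\eta)$ terms, for any number of causes.

A *tree over $V$* has leaf set $V$ and internal nodes of degree three. Each edge defines a *cut* $(X,\bar X)$, where $\bar X=V\setminus X$. A *Tree Factorization* (TF) of $\phi$ places a hidden variable on each edge. Each internal node has a potential over its three edges. Each leaf has a potential over its edge and its own variable. Multiplying these potentials and summing out the hidden variables gives $\phi$. The *width* of the TF is the largest number of states of a hidden variable.

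Let $\mathrm{rk}_\phi(X)$ be the rank of $\phi$ as a matrix whose rows and columns are the configurations of $X$ and $\bar X$. The *tree rank* $\mathrm{tr}(\phi)$ is the least $r\ge1$ such that some tree has $\mathrm{rk}_\phi(X)\le r$ at all its cuts. An edge with $m$ states forces $\mathrm{rk}_\phi(X)\le m$, and Lemma 4 gives the converse. Hence $\mathrm{tr}(\phi)$ is the least width of a TF of $\phi$. A potential with fewer than two variables is stored as a table and has tree rank 1.

For two potentials, $\mathrm{tr}(\phi,\psi)$ is the least $r$ for which one tree serves both. Here both are regarded as functions on the union of their variables.

The following operations on TFs take polynomial time, by standard contraction:

- fixing or summing out variables;
- adding variables on which the potential does not depend;
- multiplying two TFs on the same tree, which at most multiplies their widths.

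A flat MF with $m$ terms gives a TF of width $m$ on every tree, by copying $d$ along all edges.

A *connectivity function* is a map $\kappa:2^V\to\mathbb Z$ that satisfies $\kappa(\emptyset)=0$, $\kappa(X)=\kappa(\bar X)$, and submodularity:

$$\kappa(X)+\kappa(Y)\ge\kappa(X\cap Y)+\kappa(X\cup Y).$$

The *$\kappa$-width* of a tree is the largest value of $\kappa$ on its cuts. We use the following result.

**Fact 1** (Korhonen and Oum 2026, Theorem 1.1) *Let $\kappa$ be a connectivity function on $n\ge2$ elements that can be evaluated in time $\gamma$. In time $2^{O(k^2)}\gamma n^6\log n$, one can find a tree of $\kappa$-width at most $k$, or confirm that none exists.*

The earlier approximation algorithm of Oum and Seymour (2006) would also serve, with larger constants in our exponents.

## 3 Technical Issues

The first issue is that Fact 1 does not apply to cut ranks. Rank is not submodular, since it multiplies over independent pairs of variables. Its logarithm is not submodular either. To see this, mix two distributions over $a,b,c,d$. In the first, $a=b$ is uniform on $\{1,\dots,m\}$ and $c=d=0$. In the second, the two pairs exchange roles. For $m\ge2$,

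$$\mathrm{rk}(\{a,b\})\,\mathrm{rk}(\{b,c\})=4m<(m+1)^2=\mathrm{rk}(\{b\})\,\mathrm{rk}(\{a,b,c\}).$$

We need a connectivity function that bounds rank from both sides, independently of the number of variables.

The second issue is circularity. Our connectivity function is defined by covariances, and computing a covariance is itself inference. We resolve this by adding one CPT at a time, so that each TF supplies the covariances from which the next tree is found.

The third issue is growth. The tree is replaced many times, and neither the width nor the length of the numbers may compound. Both must be bounded in terms of the potential being represented.

## 4 Relation of Tree Rank to Junction Trees

Tree rank is small whenever some factorization has a JT with small clusters.

**Proposition 1** *Let a set of potentials be assigned to a JT in which every cluster has at most $s$ configurations. Let each of $\phi$ and $\psi$ be obtained by multiplying a subset of these potentials and summing out some variables. Then $\mathrm{tr}(\phi)\le s$ and $\mathrm{tr}(\phi,\psi)\le s$.*

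*Proof.* Duplicate clusters until the JT has degree at most three and each variable has its own leaf cluster containing it. Keep the subtree spanning the leaves of the variables under consideration, and suppress nodes of degree two.

Each cut of this tree comes from a separator with at most $s$ configurations. Write $\phi$ as a sum over the values of the separator variables that occur in its definition. In each term, the factors and the remaining summations split between the two sides, by the running intersection property. A separator variable that is an argument of $\phi$ contributes an indicator, which we place on the side of its leaf. Each term therefore has rank at most one. The same argument applies to $\psi$ on the same tree. ∎

There is no converse in terms of the network graph. Take an $m\times m$ grid whose upper left node is a fair coin, and let every other node be the OR of its upper and left neighbors. The treewidth is at least $m$. The joint distribution has two nonzero entries, so its tree rank is 2.

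## 5 Covariance Rank of a Cut

The *network polynomial* of $\phi$ (Darwiche 2003) has one indeterminate $z_{v,a}$ for each $v\in V$ and $a\in D_v$:

$$F(z)=\sum_\alpha\phi(\alpha)\prod_{v\in V}z_{v,\alpha_v}.$$

It is *multi-affine*, that is, of degree at most one in each indeterminate. Assume $\phi\ne0$, and define the symmetric polynomial matrix

$$C(z)=F\,\nabla^2F-\nabla F\,\nabla F^{T}.$$

Where $F\neq0$, it equals $F^2\,\nabla^2\log|F|$. Let $C(z)[X,\bar X]$ be the submatrix whose rows belong to variables in $X$ and whose columns belong to variables in $\bar X$. The *covariance rank* of the cut is

$$h_\phi(X)=\max_z\ \operatorname{rank}C(z)[X,\bar X].$$

The name has the following origin. If $\phi$ is a distribution and $z$ is positive, then $z$ is soft evidence, with posterior proportional to $\phi(\alpha)\prod_vz_{v,\alpha_v}$. For $v\ne w$, the posterior covariance of the indicators of $v=a$ and $w=b$ is

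$$z_{v,a}\,z_{w,b}\,\frac{\partial^2\log F}{\partial z_{v,a}\,\partial z_{w,b}}.$$

A nonzero minor cannot vanish at all positive $z$. Hence $h_\phi(X)$ is the largest rank of the cross-covariance between $X$ and $\bar X$ under soft evidence.

For each fixed $z$, the map $X\mapsto\operatorname{rank}C(z)[X,\bar X]$ is a connectivity function. This follows from the symmetry of $C$ and the standard inequality (see Oum and Seymour 2006)

$$\operatorname{rank}C[X_1,Y_1]+\operatorname{rank}C[X_2,Y_2]\ge\operatorname{rank}C[X_1\cap X_2,Y_1\cup Y_2]+\operatorname{rank}C[X_1\cup X_2,Y_1\cap Y_2].$$

Put $\beta(h)=2^{(h^3+5h)/3}$.

**Theorem 1** *For every nonzero potential $\phi$ and every cut,*

$$h_\phi(X)+1\ \le\ \mathrm{rk}_\phi(X)\ \le\ \beta\big(h_\phi(X)\big).$$

The bounds involve neither the number of variables nor their domain sizes. The case $h=0$ says that two sides which are uncorrelated under all soft evidence are independent. An exponential upper bound is unavoidable: $h$ independent pairs of equal fair bits, each split by the cut, have covariance rank $h$ and rank $2^h$.

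The lower bound is an instance of the mixed Hessian bound of Abelson (1980). The upper bound is the new part. It depends on multi-affinity, since $(1+xy)^d$ has a coefficient matrix of rank $d+1$ but only one mixed second derivative.

## 6 Proof of the Rank Bound

We prove the theorem for any nonzero real multi-affine polynomial $F(x,y)$, where $x=(x_u)_{u\in U}$ and $y=(y_w)_{w\in U'}$. Let $r(F)$ be the rank of its coefficient matrix. It equals the dimension of the span of the polynomials $F(x,\cdot)$, and also that of the polynomials $F(\cdot,y)$. Set

$$L=\log|F|,\qquad H=(\partial_u\partial_wL)_{u\in U,\,w\in U'}.$$

Let $h(F)$ be the rank of $H$ over the field of rational functions. We must show that $h(F)+1\le r(F)\le\beta(h(F))$.

A property holds at a *generic* point if it holds outside the zero set of some nonzero polynomial. At a generic point, $F\ne0$ and every submatrix of $H$ has its rank over the field of rational functions.

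For $E\subseteq U$, the *$E$-plane* through $a$ is $\{x:x_u=a_u\text{ for all }u\notin E\}$. Planes in $y$ are defined likewise. Restricting $F$ to an $E$-plane preserves multi-affinity. It also specializes $H$ and keeps only the rows in $E$, so a nonzero restriction has no larger value of $h$.

We use one consequence of the constant rank theorem. Suppose that a smooth map has Jacobian rank $g$ throughout a neighborhood of $a$. Let $E$ index $g$ independent columns of its Jacobian at $a$. Then every value taken sufficiently near $a$ is also taken on the $E$-plane through $a$. Indeed, the local image is a $g$-dimensional manifold, and the restriction to the plane is a local diffeomorphism onto it.

The first lemma bounds the number of indeterminates that matter.

**Lemma 1** *Let $h=h(F)$. There is an $E$-plane with $|E|\le2^h-1$ on which the restriction of $F$ still has rank $r(F)$.*

*Proof.* Take $(a,b)$ with $F(a,b)\ne0$ and $\operatorname{rank}H(a,b)=h$. Consider the space of polynomials in $y$

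$$\mathcal T_a=\operatorname{span}\big(\{F(a,\cdot)\}\cup\{\partial_uF(a,\cdot):u\in U\}\big).$$

The map $y\mapsto\nabla_xL(a,y)$ has constant rank $h$ near $b$. Its values near $b$ are therefore taken on a $J$-plane through $b$ with $|J|=h$.

Suppose that $p\in\mathcal T_a$ vanishes on this plane. The quotient $p(y)/F(a,y)$ is an affine function of $\nabla_xL(a,y)$, so it vanishes near $b$. Hence $p=0$. Restriction thus embeds $\mathcal T_a$ in the multi-affine polynomials in $h$ indeterminates, and $\dim\mathcal T_a\le2^h$. The same holds with $a$ replaced by any $x$ in a neighborhood of $a$.

On that neighborhood, define the polynomial-valued map

$$\Phi(x)=F(x,\cdot)/F(x,b).$$

Its partial derivatives lie in $\mathcal T_x$ and vanish at $b$, whereas $F(x,\cdot)\in\mathcal T_x$ does not. The Jacobian of $\Phi$ therefore has rank at most $2^h-1$.

Choose a point of the neighborhood where this rank is largest, and hence locally constant. All nearby values of $\Phi$ are taken on an $E$-plane with $|E|\le2^h-1$. As $x$ ranges over any open set, the polynomials $F(x,\cdot)$ span a space of dimension $r(F)$. They therefore do so as $x$ ranges over this plane. ∎

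The second lemma finds a large product set on which $F$ has rank one.

**Lemma 2** *Let $(a,b)$ be generic. There are submanifolds $\Lambda\ni a$ and $\Lambda'\ni b$ with the following properties. Their tangent spaces at $a$ and $b$ are the left and right kernels of $H(a,b)$. On $\Lambda\times\Lambda'$, $F$ is the product of a function of $x$ and a function of $y$.*

*Proof.* Near $(a,b)$, the matrix $H$ has constant rank $h$. Let $K$ and $K'$ be its left and right kernels, which vary with the point. The 2-form

$$\omega=\sum_{u,w}H_{uw}\,dx_u\wedge dy_w=d\Big(\sum_w\partial_wL\;dy_w\Big)$$

is closed, and its kernel is $K\oplus K'$. The kernel of a closed 2-form of constant rank is involutive. By the Frobenius theorem, there is a submanifold $\mathcal L$ through $(a,b)$ whose tangent space at every point is $K\oplus K'$.

The projection of $\mathcal L$ to the $x$-coordinates has constant rank $|U|-h$. After shrinking $\mathcal L$, its image is a submanifold $\Lambda$ of that dimension. Similarly, the projection to the $y$-coordinates gives $\Lambda'$, of dimension $|U'|-h$.

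Now $\mathcal L\subseteq\Lambda\times\Lambda'$, and the two have equal dimension. We may therefore shrink $\Lambda$ and $\Lambda'$ to connected pieces with $\Lambda\times\Lambda'\subseteq\mathcal L$. At every point of this product, the tangent spaces of the factors are $K$ and $K'$. Hence all mixed second derivatives of $L$ along the two factors vanish, and $L$ is a function of $x$ plus a function of $y$. Since $F$ has constant sign there, the claim follows. ∎

The third lemma is a standard fact about generalized Wronskians. It is a form of the cone-closed bases of Forbes, Ghosh, and Saxena (2018). Write $\partial_S=\prod_{u\in S}\partial_u$.

**Lemma 3** *Let $Z$ be a space of multi-affine polynomials in $x$. There is a family $\Delta$ of subsets of $U$, closed under taking subsets, such that at a generic point $c$ the functionals $p\mapsto\partial_Sp(c)$, $S\in\Delta$, form a basis of the dual of $Z$.*

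*Proof.* Identify $U$ with a set of integers, and order its subsets by $\sum_{u\in S}2^u$. Let $\mathbf p$ be a vector whose entries are a basis of $Z$. Put $S$ in $\Delta$ if $\partial_S\mathbf p$ is not a combination of earlier vectors $\partial_{S'}\mathbf p$ with rational functions as coefficients.

At $x=0$, the vectors $\partial_S\mathbf p$ are the coefficient vectors of $\mathbf p$, so together they have rank $\dim Z$. Hence $|\Delta|=\dim Z$, and the selected vectors are independent at a generic point.

Suppose that $S\notin\Delta$ and $u\notin S$. Apply $\partial_u$ to the relation expressing $\partial_S\mathbf p$, and use $\partial_u^2\mathbf p=0$. This expresses $\partial_{S\cup\{u\}}\mathbf p$ through vectors indexed by sets $S'$ that precede $S$, and by sets $S'\cup\{u\}$ with $u\notin S'$. All of these precede $S\cup\{u\}$. Thus $S\cup\{u\}\notin\Delta$. ∎

*Proof of Theorem 1.* Write $r=r(F)$, $h=h(F)$, and

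$$F(x,y)=\sum_{j=1}^rA_j(x)B_j(y)=\langle A(x),B(y)\rangle .$$

**[Lower bound]** The matrix

$$\begin{pmatrix}F&\nabla_yF^{T}\\ \nabla_xF&\nabla_x\nabla_y^{T}F\end{pmatrix}$$

is a sum of $r$ matrices of rank at most one. The Schur complement of its corner entry is $FH$. Hence $h+1\le r$.

**[Reduction]** We prove the upper bound by induction on $h$. For $h=0$, Lemma 1 gives $r=1=\beta(0)$. Let $h\ge1$. Apply Lemma 1 to $x$ and then to $y$. If this lowers $h$, the induction hypothesis finishes the proof. We may thus assume that $|U|,|U'|\le2^h$.

**[Polynomials that vanish on $\Lambda$]** Take $(a,b)$, $\Lambda$ and $\Lambda'$ from Lemma 2. Let $Z$ consist of the polynomials in $\operatorname{span}\{A_j\}$ that vanish on $\Lambda$. Define $Z'$ from $\{B_j\}$ and $\Lambda'$ in the same way.

The $A_j$ are independent, and so are the $B_j$. Hence the sets $A(\Lambda)$ and $B(\Lambda')$ span subspaces of $\mathbb R^r$ of codimensions $\dim Z$ and $\dim Z'$. The inner product between these subspaces has rank at least $r-\dim Z-\dim Z'$. By Lemma 2, it has rank one. Therefore

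$$r\le1+\dim Z+\dim Z'.\tag{1}$$

**[No member of $\Delta$ spans the rows]** Let $\Delta$ be the family that Lemma 3 gives for $Z$. We claim that, for each $S\in\Delta$, the rows of $H$ indexed by $S$ have rank less than $h$.

Otherwise $\Delta$ contains a set $I$ that indexes a basis of the rows. The left kernel of $H(a,b)$ then projects isomorphically onto the coordinates outside $I$. So the projection of $\Lambda$ to these coordinates contains an open set. Consequently there is a point $c$, generic in the sense of Lemma 3, whose $I$-plane meets $\Lambda$.

All $2^{|I|}$ subsets of $I$ belong to $\Delta$. Their functionals are independent on $Z$ and depend only on the restriction to this plane. The restrictions of $Z$ thus include every multi-affine polynomial on the plane, and in particular the constant 1. But they all vanish where the plane meets $\Lambda$. This contradiction proves the claim.

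**[Counting]** Call $E\subseteq U$ a *hyperplane* if it is a maximal set of rows of $H$ with rank $h-1$. A hyperplane is determined by $h-1$ independent rows, so there are at most $|U|^{h-1}\le2^{h(h-1)}$ of them. By the claim, every member of $\Delta$ lies in a hyperplane.

Fix a hyperplane $E$, and let $F_E$ be the restriction of $F$ to the $E$-plane through a generic point. The functionals indexed by members of $\Delta$ inside $E$ are independent on $Z$, and they depend only on the restriction to this plane. Since $Z\subseteq\operatorname{span}\{F(\cdot,y)\}$, their number is at most $r(F_E)$. We have $F_E\ne0$ and $h(F_E)\le h-1$, so $r(F_E)\le\beta(h-1)$ by induction. Hence

$$\dim Z=|\Delta|\le2^{h(h-1)}\beta(h-1).$$

The same bound holds for $Z'$. By (1),

$$r\le2^{h(h-1)+2}\beta(h-1)=\beta(h).\qquad∎$$

## 7 Restructuring of Tree Factorizations

We first show how to move a TF to a given tree. The method adapts the one used for branching programs in two different orders (Gurjar et al. 2017).

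Let $n=|V|\ge2$ and $\sigma=\sum_v|D_v|$. We say that $\phi$ has *height* at most $\ell$ if its entries can be written over a common denominator, with the denominator and all numerators having at most $\ell$ bits.

**Lemma 4** *Given a TF of $\phi\ne0$, a tree $T$ over $V$, and an integer $R$, one can either construct a TF of $\phi$ on $T$ of width at most $R$, or find a cut of $T$ whose rank exceeds $R$. The time is polynomial in $R$ and the input length. If $\phi$ has height at most $\ell$, the output length is polynomial in $\sigma$, $R$ and $\ell$.*

*Proof.* Root $T$ at a new node in the middle of an edge. For a non-root node $t$, let $X_t$ be the set of variables below it. A *row* at $t$ is a function $\phi(\alpha,\cdot)$, where $\alpha$ is a configuration of $X_t$. Working upward, we choose a set $\mathcal A_t$ of configurations whose rows form a basis of the span of all rows at $t$.

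At a leaf $v$, the candidates are the values in $D_v$. At a node with children $t_1$ and $t_2$, the candidates are $\mathcal A_{t_1}\times\mathcal A_{t_2}$. Their rows span all rows at $t$, because we can expand $\phi(\alpha_1,\alpha_2,\cdot)$ first in the basis at $t_1$ and then in the basis at $t_2$.

The inner product of two rows is computed on the old tree. We fix $X_t$ in two copies of the given TF, multiply them, and sum out all variables. From the Gram matrix of the candidates we obtain a basis $\mathcal A_t$, and the coefficients of every candidate row in that basis. We stop if $|\mathcal A_t|>R$. Otherwise $\mathcal A_t$ becomes the state space of the edge above $t$, and the coefficients form the potential at $t$.

By induction, the subtree at $t$ computes the coefficients of any row in the basis $\mathcal A_t$. At the root we use the values of $\phi$ on $\mathcal A_{t_1}\times\mathcal A_{t_2}$, and absorb this matrix into a neighbor. The result is a TF of $\phi$.

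Each Gram entry is a sum of at most $2^\sigma$ products of two entries of $\phi$. Cramer's rule gives the bound on the output length. ∎

We now find the tree. The algorithm accepts one potential, or two potentials that must share a tree. Let $F_j$ and $C_j$ be the polynomial and the matrix of $\phi_j$ from Sec. 5.

**Algorithm 1** *(Input: TFs of nonzero potentials $\phi_1,\dots,\phi_q$ over $V$, where $q\in\{1,2\}$)*

```
repeat
  draw each coordinate of z uniformly from {1, ..., 2^(n+4) n σ};
  if some F_j(z) = 0, start the next round;
  compute each matrix C_j(z);
  let κ(X) be the sum over j of rank C_j(z)[X, V \ X];
  for k = 0, 1, 2, ..., apply Fact 1 until it gives a tree T;
  apply Lemma 4 to each φ_j with T and R = β(k);
until Lemma 4 has produced a TF of every φ_j;
return these TFs;
```

**Theorem 2** *Let $r=\mathrm{tr}(\phi_1,\dots,\phi_q)$, and let $N$ be the input length. Algorithm 1 returns exact TFs on a common tree, of width at most $\beta(q(r-1))$, in expected time $2^{O(r^3)}N^{O(1)}$. If the potentials have height at most $\ell$, the output length is $2^{O(r^3)}(\sigma\ell)^{O(1)}$.*

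*Proof.* Every returned TF is exact by Lemma 4.

A value of $F_j$ is computed by contracting the given TF. Since $F_j$ is multi-affine, its derivatives are finite differences of such values. Thus $C_j(z)$ and each value of $\kappa$ take polynomial time. As a sum of connectivity functions, $\kappa$ is a connectivity function.

On a tree that attains $r$, the lower bound of Theorem 1 gives $\kappa\le q(r-1)$ at every cut, whatever $z$ is drawn. Hence $k\le q(r-1)$ in every round, and a round takes time $2^{O(r^3)}N^{O(1)}$. The bounds on width and output length follow from Lemma 4.

It remains to bound the number of rounds. For each $j$ and $X$, select a nonzero minor of the polynomial matrix $C_j[X,\bar X]$ of order $h_{\phi_j}(X)$. Its degree is at most $2n\sigma$. The product of all these minors and of the $F_j$ is a nonzero polynomial of degree at most $2^{n+3}n\sigma$. By the Schwartz–Zippel lemma, it is nonzero at $z$ with probability at least $1/2$.

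In that event, every cut of $T$ satisfies $h_{\phi_j}(X)\le\kappa(X)\le k$. The upper bound of Theorem 1 then gives $\mathrm{rk}_{\phi_j}(X)\le\beta(k)$, and the round succeeds. The expected number of rounds is at most two. ∎

A zero potential is recognized beforehand by computing the sum of its squared entries. It has a TF of width one on every tree.

## 8 Compilation of BNs

Lazy propagation keeps each message as a product of smaller potentials (Madsen and Jensen 1999). We instead keep each message as a TF, and choose a new tree before every multiplication.

A *plan* is an expression built from input potentials by binary multiplication and by summing out variables. No intermediate result is used twice. Variable elimination in any order is a plan. Each input is given as a TF or as a flat MF.

The *rank* of a multiplication $\phi\cdot\psi$ is $\mathrm{tr}(\phi)$ if $\psi$ is an input given as a flat MF. Otherwise it is $\mathrm{tr}(\phi,\psi)$. The rank of a plan is the largest rank of its multiplications, or 1 if there are none. Different multiplications may attain their ranks on unrelated trees.

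**Theorem 3** *For a plan of length $N$ and rank $r$, an exact TF of its value can be computed in expected time $2^{O(r^3)}N^{O(1)}$. The algorithm is not given $r$.*

*Proof.* Every entry of an intermediate potential is a sum of at most $2^{N^{O(1)}}$ products, each using any occurrence of an input number at most once. The product of all input denominators is a common denominator. So all intermediate potentials have height $N^{O(1)}$.

Evaluate the plan from the inside out, merging consecutive summations into one. Summations are performed directly on TFs. Before a multiplication, extend both operands to the union of their variables.

If $\psi$ is an input given as a flat MF, apply Algorithm 1 to $\phi$. Then write $\psi$ on the returned tree and multiply. Otherwise, apply Algorithm 1 to both operands and multiply on their common tree. Zero potentials and potentials with fewer than two variables are handled directly.

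By Theorem 2, each restructured TF has length $2^{O(r^3)}N^{O(1)}$, regardless of the TF it replaces. It undergoes only one multiplication and one summation before it is restructured again. Hence every TF in the computation has length $2^{O(r^3)}N^{O(1)}$. Adding the expected times of at most $N$ steps proves the theorem. ∎

For a BN, the joint distribution alone bounds the rank of a suitable plan. This gives the main result.

**Theorem 4** *Consider a BN of input length $N$ whose CPTs are rational and are given as tables or flat MFs. Let $P$ be its joint distribution, and let $r=\mathrm{tr}(P)$. A randomized algorithm that is given only the BN computes an exact TF of $P$ of width at most $2^{r^3}$ in expected time $2^{O(r^3)}N^{O(1)}$.*

*Within the same bound, it computes the exact probability of any given evidence. If that probability is positive, it also computes the exact posterior of every variable.*

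*Proof.* Multiply the CPTs in a topological order. The product of the first $i$ CPTs is the marginal of $P$ on the first $i$ variables.

Summing out a variable cannot increase tree rank. It adds rows or columns together in each cut matrix, and its leaf can then be removed from the tree. Hence the plan has rank at most $r$, and Theorem 3 gives a TF of $P$.

One more run of Algorithm 1 reduces the width to at most $\beta(r-1)\le2^{r^3}$. Queries are answered by fixing and summing out variables in this TF. ∎

Theorem 3 also applies outside BNs. Consider a quantum circuit that starts from a basis state and whose gates are rational matrices acting on boundedly many qubits. Applying a gate is a multiplication by a table followed by a summation. If every intermediate state has tree rank at most $r$, any output amplitude is therefore computed exactly in expected time $2^{O(r^3)}N^{O(1)}$. Unlike in the simulation of Shi, Duan, and Vidal (2006), the tree need not be known and may change after every gate.

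## 9 Compilation of NAT-Modeled BNs

A NAT model has an effect $e$ with values $e^0,\dots,e^\eta$ and a tree of gates over its causes. A dual gate multiplies the probabilities of the events $e<e^k$ supplied by its inputs. A direct gate does the same for the events $e\ge e^k$. An input with no active cause is ignored, and $e=e^0$ if no cause is active.

We use a description by hidden variables, in the spirit of Xiang and Loker (2018). Give each cause an independent *contribution* in $\{\bot,0,\dots,\eta\}$. It equals $\bot$ when the cause is inactive, and otherwise follows the single-causal distribution. A dual gate outputs the maximum of its inputs, with $\bot$ ordered lowest. A direct gate outputs the minimum, with $\bot$ ordered highest. The effect is the last output, with $\bot$ read as $e^0$. Given the causes, the inputs of a gate are independent, so the two product rules hold by induction on the gates.

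Both operations are associative. Splitting each gate into binary gates therefore gives a TF of the CPT of width $\eta+2$. Each unsplit gate also has a flat MF with at most $2(\eta+2)$ terms, obtained from

$$\mathbf 1[\max_iy_i=k]=\prod_i\mathbf 1[y_i\le k]-\prod_i\mathbf 1[y_i<k]$$

and its counterpart for the minimum.

**Corollary 1** *Exact inference in a NAT-modeled BN with rational parameters takes expected time $2^{O(r^3)}N^{O(1)}$ for either of the following choices of $r$:*

1. *the rank of a given elimination plan for the query, with each NAT entered as a TF;*
2. *the tree rank of the joint distribution of all variables, contributions and gate outputs.*

*If some factorization of the individual CPTs has a JT with at most $s$ configurations per cluster, then the first parameter is at most $s$ for every elimination plan.*

*Proof.* The first choice is Theorem 3. For the second, make the contributions and gate outputs nodes of the BN, and apply Theorem 4. The last statement follows from Proposition 1, with the evidence entered as potentials over single variables. ∎

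The last statement covers the MF of Xiang and Jin (2016). Both parameters in the corollary depend on more than the joint distribution of the original variables. This dependence cannot be removed.

**Proposition 2** *Unless NP = RP, no randomized polynomial-time algorithm computes exact marginals in all NAT-modeled BNs whose joint distribution over the original variables has tree rank at most 3.*

*Proof.* Take a CNF formula with at most one satisfying assignment. Make each of its variables a fair binary root. For each occurrence of a literal, add a ternary child $c$ of the corresponding root. It takes the active value $c^2$ when the literal is true, and the active value $c^1$ otherwise.

These children are the causes of a binary effect $e$, with single-causal probabilities $P(e^1\leftarrow c^2)=1$ and $P(e^1\leftarrow c^1)=0$. Use one dual gate per clause, and feed these gates into a direct gate. Then $e=e^1$ exactly when the formula is true.

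Let $P_0$ be the distribution of the roots and their children. It is a product of blocks, one per root, and each block has two nonzero entries. A tree in which every block forms a subtree gives $P_0\cdot\mathbf 1[e=e^0]$ rank at most 2 at every cut. The satisfying assignment, if there is one, adds a single product term to this potential. Hence the joint distribution has tree rank at most 3.

The marginal $P(e^1)$ is positive exactly when the formula is satisfiable. Deciding this in randomized polynomial time implies NP = RP (Valiant and Vazirani 1986). ∎

## 10 Conclusion

We have shown that exact inference is fixed-parameter tractable in the tree rank of the joint distribution, by a zero-error randomized algorithm, for BNs whose rational CPTs are tables or flat MFs. If any factorization with hidden variables and signed potentials gives such a BN a JT with bounded clusters, then a factorization of bounded width can be found automatically. The reason is Theorem 1: pairwise covariances under one random choice of soft evidence control the rank of every cut.

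The result classifies complexity and does not replace the JT algorithm in practice. Tree rank can be exponential in treewidth, and the width we obtain can be far above the optimum. The proof also uses exact ranks, and gives no guarantee for distributions that are only close to low rank. We do not know whether the upper bound in Theorem 1 can be lowered to $2^h$, which would be best possible.
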